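# Scatter of Sums of Independent Random Vectors: Brunn–Minkowski Type Inequalities for Depth Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The behavior under convolution of the ordering "more scattered", defined by volumes of halfspace depth regions, is determined up to absolute constants in the depth level. Let $Y_1,\dots,Y_n$ be independent in $\mathbf R^d$, let $X_1,\dots,X_n$ be independent and spherically symmetric, and let each $Y_i$ be more scattered than $X_i$. With no further assumption on the $Y_i$, the volume radius of the $\beta$-trimmed region of $\sum Y_i$ is shown to be at least $1-320\,d\beta/\alpha$ times that of the $\alpha$-trimmed region of $\sum X_i$. For centrally symmetric $Y_i$, a bound of this form holds for the volume itself, and in the bound for the radius $d$ may be replaced by $n$. If also the $X_i$ are log-concave, there is a bound for the radius free of both $n$ and $d$. In general a change of level by a factor of order $\min(n,d)$ is unavoidable, even for unimodal elliptical summands. For zonoid depth and integrable summands the ordering is preserved exactly. These results answer a question of Zuo and Serfling (2000).

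*AMS Subject Classification:* Primary 62H05, 60E15; Secondary 52A40.

*Key words and phrases:* More scattered; halfspace depth; zonoid depth; convolution; peakedness; Brunn–Minkowski inequality.

## 1 Introduction

A depth function attaches to a multivariate distribution a nested family of central regions. Their volumes describe scatter in a way that is affine equivariant and, for halfspace depth, requires no moments. They underlie the scale curves of Liu, Parelius, and Singh (1999) and the ordering of Zuo and Serfling (ZS) (2000), in which $Y$ is *more scattered* than $X$ if each region of $Y$ has at least the volume of the corresponding region of $X$.

Since estimators and measurement errors are typically sums, one wants such an ordering to survive addition of independent terms. On the line this is Birnbaum's (1948) theorem on symmetric unimodal distributions. ZS obtained a multivariate version when all the distributions involved are spherically symmetric, and closed their paper by asking which weaker assumptions suffice. The difficulty is that the ordering records only volumes. Regions belonging to different summands, or to different levels, may have unrelated shapes, so that no comparison of projections is available.

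We show that the literal analogue of Birnbaum's theorem is false in every dimension $d\ge2$, and that a change of depth level repairs it *for arbitrary distributions*. Write $\rho_\gamma(Y)$ for the radius of the ball having the volume of the $\gamma$-trimmed region of $Y$. Every $Y$ has a symmetric *univariate* counterpart $Y^{\#}$ with the same values $\rho_\gamma$. Our main result (Theorem 4.1) is that for any independent $Y_1,\dots,Y_n$ in $\mathbf R^d$, and independent $Y_i^{\#}$,

$$\rho_\beta\Big(\sum Y_i\Big)\ \ge\ \Big(1-\frac{320\,d\beta}{\alpha}\Big)\,\rho_\alpha\Big(\sum Y_i^{\#}\Big),\qquad 0<\beta<\alpha\le\tfrac12. \tag{1}$$

Spherically symmetric summands give $\rho_\alpha(\sum Y_i)=\rho_\alpha(\sum Y_i^\#)$. Thus they are nearly extremal, as balls are extremal in the Brunn–Minkowski inequality. The factor $d$ in (1) is of the right order.

In Section 2 we introduce the comparison with univariate distributions and prove an exact inequality for zonoid depth. In Section 3 we relate our results to earlier ones and give examples limiting what can be true. Section 4 contains the proof of (1) and sharper forms for symmetric summands.

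We finish this section with notation. The *halfspace depth* of Tukey (1975) is $HD(x,Y)=\inf\{P(Y\in H): H\ni x \text{ a closed halfspace}\}$, and $D^\gamma(Y)=\{x:HD(x,Y)\ge\gamma\}$ is the *$\gamma$-trimmed region*; see Nagy, Schütt, and Werner (2019) for a survey. For a real random variable $Z$ and $0<\gamma<1$, put $q_Z(\gamma)=\sup\{t:P(Z\ge t)\ge\gamma\}$. Then $P(Z>q_Z(\gamma))\le\gamma\le P(Z\ge q_Z(\gamma))$, and $q_Z(V)$ is distributed as $Z$ when $V$ is uniform on $(0,1)$. Also,

$$D^\gamma(Y)=\{x:\langle x,u\rangle\le q_{\langle Y,u\rangle}(\gamma)\text{ for all unit vectors }u\}. \tag{2}$$

This set is compact and convex, and has at most one point if $\gamma>1/2$.

Let $\Delta$ be Lebesgue measure and $\omega_d$ the volume of the unit ball. The *volume radius* of $K$ is $\rho(K)=(\Delta(K)/\omega_d)^{1/d}$, and $\rho_\gamma(Y)=\rho(D^\gamma(Y))$. The support function of a nonempty compact convex set $K$ is denoted $h_K$. For a convex body $L$ (compact, convex, with interior), let $\sigma_L$ be its surface area measure on the unit sphere, multiplied by $\rho(L)/(d\Delta(L))$. Minkowski's first inequality and two standard identities (Schneider (2014)) then read

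$$\int h_K\,d\sigma_L\ge\rho(K),\qquad \int h_L\,d\sigma_L=\rho(L),\qquad\int u\,d\sigma_L(u)=0. \tag{3}$$

When $0$ is interior to $L$, $\nu_L=h_L\sigma_L/\rho(L)$ is a probability measure, the normalized cone-volume measure.

## 2 Comparison of multivariate with univariate scatter

Volume radii allow the ordering of ZS to be used across dimensions.

**Definition 2.1** For random vectors $Y$ and $X$, possibly of different dimensions, $Y$ is *more scattered* than $X$, denoted $Y\overset{sc}{\ge}X$, if $\rho_\gamma(Y)\ge\rho_\gamma(X)$ for all $\gamma>0$.

If $\xi$ is real and symmetric about $0$, then $\rho_\gamma(\xi)=q_\xi(\gamma)$ for $\gamma\le1/2$. Hence $\xi$ is distributed as $\varepsilon\rho_U(\xi)$, where $\varepsilon$ is a random sign and $U$ is independent and uniform on $(0,1/2)$. For any $Y$, the function $\gamma\mapsto\rho_\gamma(Y)$ is nonincreasing and left-continuous, so $Y^{\#}=\varepsilon\rho_U(Y)$ satisfies $\rho_\gamma(Y^\#)=\rho_\gamma(Y)$ for all $\gamma$.

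Throughout, we use the following setting.

**(A)** $Y_1,\dots,Y_n$ are independent in $\mathbf R^d$; $\xi_1,\dots,\xi_n$ are independent, real, and symmetric about $0$; and $Y_i\overset{sc}{\ge}\xi_i$ for each $i$.

We write $S=\sum Y_i$, $T=\sum\xi_i$, $r_i(v)=\rho_v(\xi_i)$, and $q_i(u,v)=q_{\langle Y_i,u\rangle}(v)$.

**Example 2.1** Condition (A) always holds with $\xi_i=Y_i^{\#}$. It also holds if $Y_i\overset{sc}{\ge}X_i$, where the $X_i$ are independent and spherically symmetric and $\xi_i$ is the first coordinate of $X_i$. Indeed, by (2) the regions of $X_i$ are balls with $\rho_\gamma(X_i)=\rho_\gamma(\xi_i)$, and likewise

$$\rho_\alpha(T)=\rho_\alpha\Big(\sum X_i\Big).$$

Thus each theorem below compares $\sum Y_i$ with $\sum X_i$. By affine equivariance, the same holds for elliptical $X_i$ with a common shape matrix. □

For integrable real $Z$ and $0<\alpha<1$, the upper tail mean has the standard representations

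$$m_\alpha(Z)=\frac1\alpha\int_0^\alpha q_Z(v)\,dv=\min_{h\in\mathbf R}\Big\{h+\frac{E(Z-h)_+}{\alpha}\Big\}=\max_{0\le\phi\le1,\ E\phi=\alpha}\frac{E(Z\phi)}{\alpha}. \tag{4}$$

The *zonoid region* $ZD^\alpha(Y)$ of Koshevoy and Mosler (1997) is the convex set with support function $m_\alpha(\langle Y,u\rangle)$. For spherically symmetric $X$ with first coordinate $\xi$, it is the ball of radius $m_\alpha(\xi)$.

**Theorem 2.1** *Let the $Y_i$ be integrable. Assume (A), or assume (A) with its last clause replaced by*

$$\xi_i\text{ is integrable and }\rho(ZD^\gamma(Y_i))\ge m_\gamma(\xi_i),\quad 0<\gamma<1. \tag{5}$$

*Then $T$ is integrable and, for every convex body $L$ and $0<\alpha<1$,*

$$\int m_\alpha(\langle S,u\rangle)\,d\sigma_L(u)\ge m_\alpha(T). \tag{6}$$

*Consequently, $\rho(ZD^\alpha(S))\ge m_\alpha(T)$.*

PROOF. Put $\bar q_i(v)=\int q_i(u,v)\,d\sigma_L(u)$. This function is nonincreasing and integrable, and $\int_0^1\bar q_i=\int\langle EY_i,u\rangle\,d\sigma_L=0$ by (3). We claim that

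$$\int_0^\gamma\bar q_i\ \ge\ \int_0^\gamma q_{\xi_i},\qquad 0<\gamma<1. \tag{7}$$

Under (5), this is (3) applied to $K=ZD^\gamma(Y_i)$.

Under (A), let $v_0\in[0,1/2]$ be the supremum of the levels at which $r_i$ is positive ($v_0=0$ if there are none). For $v<v_0$ the region $K=D^v(Y_i)$ is nonempty. We have $q_i(u,v)\ge h_K(u)$, and $q_i(u,1-v')\le-h_{-K}(u)$ for all $v'<v$. By (3), for almost all $v<v_0$,

$$\bar q_i(v)\ge r_i(v),\qquad \bar q_i(1-v)\le-r_i(v).$$

In particular $\xi_i$ is integrable. The difference $\bar q_i-q_{\xi_i}$ is a.e. nonnegative on $(0,v_0)$ and a.e. nonpositive on $(1-v_0,1)$. In between it is nonincreasing, since there $q_{\xi_i}=0$. So it changes sign at most once, from $+$ to $-$, and has integral zero. This gives (7).

Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. By (7), $\xi_i$ is smaller than $\bar q_i(V_i)$ in the convex order, which is preserved by independent sums (Shaked and Shanthikumar (2007), Section 3.A). Hence $m_\alpha(T)\le m_\alpha(\sum\bar q_i(V_i))$. Now

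$$\sum_i\bar q_i(V_i)=\int\sum_i q_i(u,V_i)\,d\sigma_L(u),$$

and for each $u$ the integrand is distributed as $\langle S,u\rangle$. The last representation in (4) yields (6).

Finally, take for $L$ the $\eta$-neighborhood of $ZD^\alpha(S)$. The left side of (6) is then at most $\int h_L\,d\sigma_L=\rho(L)$, and we let $\eta\downarrow0$. □

**Corollary 2.1** *Assume (A), and let $S$ have a log-concave density. Then $\rho_{\alpha/e}(S)\ge\rho_\alpha(T)$ for $0<\alpha\le1/2$.*

PROOF. The $Y_i$ are integrable because $S$ is. A real variable with a log-concave density exceeds its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala (2007), Lemma 5.4). Apply this to $Z=\langle S,u\rangle$ conditioned on $Z\ge q_Z(\alpha)$. We get $m_\alpha(Z)\le q_Z(\alpha/e)$, and so $ZD^\alpha(S)\subset D^{\alpha/e}(S)$. Since $m_\alpha(T)\ge\rho_\alpha(T)$, Theorem 2.1 applies. □

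**Remarks 2.1** The inclusion just used is known; for uniform distributions see Huang, Slomka, and Werner (2019). Nothing like it holds in general, since a small distant mass can inflate a zonoid region without bound. Overcoming this is the task of Section 4. □

## 3 Correspondences with previous results on convolutions

Earlier preservation theorems are of three kinds.

**C1:** On the line, peakedness is preserved under convolution of symmetric distributions, given unimodality conditions (Birnbaum (1948), Bickel and Lehmann (1976), Theorem 4.5 of ZS).

**C2:** In $\mathbf R^d$, the same is true of orderings that compare distributions set by set or direction by direction. Examples are multivariate peakedness, under symmetry and unimodality (Sherman (1955)), and inclusion of zonoid regions (Koshevoy and Mosler (1998)).

**C3:** The ordering of Definition 2.1 is preserved when all $X_i$ and $Y_i$ are spherically symmetric, given unimodality conditions (Theorem 4.7 of ZS).

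In all three the hypothesis forces the regions of $X_i$ and $Y_i$ to be nested, up to translation. We know of no earlier result that dispenses with this. For spherically symmetric $X_i$ and $Y_i\overset{sc}{\ge}X_i$, our results extend C3 as follows.

- For *arbitrary* $Y_i$, the ordering is preserved up to a level factor of order $d$ and a small loss in volume radius. (See Theorem 4.1.)
- For *centrally symmetric* $Y_i$,
  - (a) a level factor of order $d$ gives a small loss in the volume itself (see Theorem 4.2);
  - (b) a level factor of order $n$ gives a small loss in volume radius, and a constant factor does so if the $X_i$ are log-concave (see Theorem 4.3).
- If $\sum Y_i$ is *log-concave*, the level factor $e$ gives no loss. (See Corollary 2.1.)
- If *zonoid depth* replaces halfspace depth, and all summands are integrable, the ordering is preserved exactly. (See Theorem 2.1.)

The following examples show that the qualifications are needed.

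**Example 3.1** (*The level must change.*) Let $k=\min(n,d)\ge2$ and $0<\alpha<1/2$, and suppose that

$$\beta>\beta_k(\alpha)=\tfrac12\big(1-(1-2\alpha)^{1/k}\big).$$

Choose $p<1$ with $\beta_k(\alpha)<p/2<\beta$, and let $M>1$. For $i\le k$, let $X_i$ have the contaminated normal distribution

$$(1-p)\,N(0,M^{-2d}I)+p\,N(0,I),$$

and let $Y_i=B_iX_i$, where $B_i$ is diagonal with $M^{d-1}$ in position $i$ and $M^{-1}$ elsewhere. For $i>k$, let $Y_i=X_i$ be $N(0,M^{-2}I)$. All these distributions are elliptical and unimodal. Since $\det B_i=1$, we have $\rho_\gamma(Y_i)=\rho_\gamma(X_i)$ for all $\gamma$.

Condition on the mixture components. The $j$th coordinate $S_j$ of $S$ is then centered normal, with variance at most $nM^{-2}$ unless $j\le k$ and $X_j$ comes from $N(0,I)$. With $\bar\Phi$ the standard normal tail function, for $t>0$,

$$P(S_j\ge t)\le p/2+\bar\Phi(tM/\sqrt n),\qquad P(T\ge t)\ge\big(1-(1-p)^k\big)\bar\Phi(t).$$

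As $M\to\infty$, the first bound shows that $D^\beta(S)$ shrinks to the origin. The second shows that $\rho_\alpha(\sum X_i)$ stays bounded away from zero.

Now $\beta_k(\alpha)<\alpha$, so the literal analogue of C1 fails at every level below $1/2$, already for $n=d=2$. Moreover, $\beta_k(\alpha)\le1.4\,\alpha/k$ for $\alpha\le1/4$. For such $\alpha$, no positive lower bound on $\rho_\beta(S)/\rho_\alpha(T)$ is possible when $\beta>1.4\,\alpha/\min(n,d)$. □

**Example 3.2** (*The $X_i$ cannot be arbitrary.*) Let $X_1,X_2$ be centered normal with covariance matrices $\mathrm{diag}(M,M^{-1},1,\dots,1)$ and $\mathrm{diag}(M^{-1},M,1,\dots,1)$, and let $Y_1,Y_2$ be standard normal. The volumes of normal regions depend only on the level and the determinant, so $Y_i\overset{sc}{\ge}X_i$. Yet $\rho_\alpha(X_1+X_2)\to\infty$ as $M\to\infty$ for every $\alpha<1/2$, while $Y_1+Y_2$ is fixed. □

**Example 3.3** (*Without symmetry, $d$ enters even for $n=2$.*) Let $Y_1$ and $\xi_1$ be standard normal, let $\xi_2=0$, and let $Y_2$ be uniform on the vertices of a simplex. The $d+1$ halfspaces on which some barycentric coordinate is at least $1/(d+1)$ cover $\mathbf R^d$. As the simplex is dilated, the probability that $S$ lies in any given one of them tends to $1/(d+1)$. Hence for $\beta>1/(d+1)$ the region $D^\beta(S)$ is eventually empty. □

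## 4 Preservation of "more scattered" under convolution

We begin with three lemmas. The first is a form of Aleksandrov's lemma on Wulff shapes which also covers degenerate regions.

**Lemma 4.1** *For any random vector $S$, $0<\beta<1$, and $\eta>0$, there is a convex body $L$ with $\rho(L)\le\rho_\beta(S)+\eta$ and*

$$P\big(\langle S,u\rangle>h_L(u)\big)\le\beta\quad\text{for }\sigma_L\text{-almost all }u. \tag{8}$$

*If $S$ is centrally symmetric about $0$, one may take $L=-L$.*

PROOF. The function $q(u)=q_{\langle S,u\rangle}(\beta)$ is bounded on the sphere. So $f(x)=\sup_{|u|=1}(\langle x,u\rangle-q(u))$ is finite, convex, and coercive, and $D^\beta(S)=\{f\le0\}$. Put $s_0=\max(0,\min f)$. The set of minimizers of $f$ has no interior, since $\sup_{|u|=1}f(x+ru)\ge f(x)+r$. Thus $\{f\le s_0\}$ has the same volume as $D^\beta(S)$. Take $L=\{f\le s\}$ with $s>s_0$ close enough to $s_0$. This body is symmetric when $q$ is even.

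For $x\in\partial L$, choose unit vectors $u_k\to u$ with $\langle x,u_k\rangle-q(u_k)\to s$. Then $u$ is an outer normal of $L$ at $x$, and $h_L(u)=\langle x,u\rangle>\lim q(u_k)$. By Fatou's lemma,

$$P(\langle S,u\rangle>h_L(u))\le\liminf P(\langle S,u_k\rangle>q(u_k))\le\beta.$$

Almost every boundary point has a unique normal, and $\sigma_L$ is a multiple of the image of surface measure under the normal map. This proves (8). □

The second uses the classical stopping argument of Ottaviani and Hoffmann-Jørgensen; see Ledoux and Talagrand (1991), Chapter 6.

**Lemma 4.2** *Let $W=W_1+\dots+W_n$, with independent real $W_i$ satisfying $|W_i-EW_i|\le b$. Suppose that $W$ lies in some interval of length $2b$ with probability at least $29/30$. If $P(W>h)\le p<1/2$, then $E(W-h)_+\le5bp$.*

PROOF. We may assume that $EW_i=0$ and $s^2=\mathrm{Var}\,W>0$. First, $s\le2b$. Otherwise the difference $\widetilde W$ of two independent copies of $W$ satisfies $E\widetilde W^2=2s^2$ and $E\widetilde W^4\le12s^4+8b^2s^2\le14s^4$. The Paley–Zygmund inequality then gives $P(|\widetilde W|>s)\ge1/14$, whereas $P(|\widetilde W|>2b)\le1/15$.

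Let $R_k=W_{k+1}+\dots+W_n$. Cantelli's inequality gives $P(R_k>-s)\ge1/2$ for $0\le k\le n$. In particular, $h+s>0$. Let $N$ be the first index at which a partial sum exceeds $h+s$; that partial sum is at most $h+s+b$. Since $R_k$ is independent of $\{N=k\}$, we have $P(N\le n)\le2p$. Also $E(R_k)_+\le s/2$, and

$$(W-h)_+\le(s+b)\mathbf 1\{W>h\}+(R_N)_+\mathbf 1\{N\le n\}.$$

Taking expectations gives the bound $(2s+b)p\le5bp$. □

The third provides a norm, adapted to $L$, in which the summands can be truncated. It is akin to the bound of Böröczky and Henk (2016) on the cone-volume measure of a hemisphere.

**Lemma 4.3** *Let $L$ be a convex body with centroid $0$, and define the norm $\|x\|=\rho(L)^{-1}\int|\langle x,u\rangle|\,d\sigma_L(u)$. Then*

(i) $|\langle x,u\rangle|\le d\,\|x\|\,h_L(u)$ *for all $x$ and $u$;*

(ii) *if $\|x\|>4$, then $\nu_L\{u:\langle x,u\rangle>h_L(u)\}\ge1/(4d)$.*

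PROOF. Let $e$ be a unit vector, let $\Pi$ be the projection of $L$ on $e^\perp$, and let $|\Pi|$ be its $(d-1)$-volume. Cauchy's projection formula gives $d\|e\|=1/\lambda$, where $\lambda=\Delta(L)/(2|\Pi|)$.

Write $L=\{y+se: y\in\Pi,\ f(y)-\ell(y)\le s\le f(y)\}$, with $f$ concave. If $y+se$ is uniform on $L$, then $Ey=0$ and $Es=0$. By the Jensen and Cauchy–Schwarz inequalities,

$$f(0)\ge E(f(y)-s)=\frac{\int_\Pi\ell^2}{2\int_\Pi\ell}\ge\lambda.$$

Hence $\lambda e\in L$, that is, $\langle e,u\rangle\le d\|e\|h_L(u)$ for all $u$. Applied to $\pm e$, this is (i).

Let $G$ be the measure in (ii). By (3) and (i),

$$\frac{\|x\|}2=\int\frac{\langle x,u\rangle_+}{h_L(u)}\,d\nu_L\le1+d\|x\|G,$$

and (ii) follows. □

We can now prove (1).

**Theorem 4.1** *Under (A), for $0<\beta<\alpha\le1/2$,*

$$\rho_\beta(S)\ge\Big(1-\frac{320\,d\beta}{\alpha}\Big)\rho_\alpha(T).$$

PROOF. We may assume that $320\,d\beta<\alpha$, so that $d\beta<1/640$. Take $L$ from Lemma 4.1, translate $L$ and $Y_1$ so that $L$ has centroid $0$, and use the norm of Lemma 4.3. Put $t=\rho_\alpha(T)$.

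(a) *Truncation.* Integrating (8) against $\nu_L$ and using Lemma 4.3(ii), we find

$$P(\|S\|>4)\le4d\beta. \tag{9}$$

Let $\widetilde Y_i$ be the difference of two independent copies of $Y_i$. Lévy's inequality for independent symmetric vectors (Ledoux and Talagrand (1991), Proposition 2.3) gives

$$P\big(\max_i\|\widetilde Y_i\|>8\big)\le2P\Big(\Big\|\sum\widetilde Y_i\Big\|>8\Big)\le16d\beta.$$

Since $16d\beta<1/2$, independence yields $\sum P(\|\widetilde Y_i\|>8)\le32d\beta$. So there are points $y_i$ for which the numbers $\eta_i=P(\|Y_i-y_i\|>8)$ satisfy $\sum\eta_i\le32d\beta$.

Let $Y_i'$ be independent, with the law of $Y_i$ given $\|Y_i-y_i\|\le8$, and put $S'=\sum Y_i'$. As $\prod(1-\eta_i)\ge1/2$, we have $P(S'\in B)\le2P(S\in B)$ for all Borel sets $B$.

(b) *Upper bound for the tail means of $S'$.* Fix $u$ satisfying (8), and write $h=h_L(u)$. By Lemma 4.3(i), $|\langle Y_i'-EY_i',u\rangle|\le16dh$. By the same lemma and (9), $|\langle S',u\rangle|\le4dh$ outside an event of probability at most $8d\beta<1/30$. Also $P(\langle S',u\rangle>h)\le2\beta$. Lemma 4.2, with $b=16dh$, gives $E(\langle S',u\rangle-h)_+\le160\,d\beta h$. By (4),

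$$m_{\alpha/2}(\langle S',u\rangle)\le(1+320\,d\beta/\alpha)\,h_L(u). \tag{10}$$

(c) *Lower bound.* Since $P(Y_i'\in H)\ge P(Y_i\in H)-\eta_i$ for every halfspace $H$, we have $D^\gamma(Y_i')\supset D^{\gamma+\eta_i}(Y_i)$. Represent $\xi_i=\varepsilon_ir_i(U_i)$ as in Section 2, and put $\xi_i'=\xi_i\mathbf 1\{U_i>\eta_i\}$. Then $\rho_\gamma(\xi_i')=\rho_{\gamma+\eta_i}(\xi_i)$, so (A) holds for the $Y_i'$ and $\xi_i'$.

The sum $T'=\sum\xi_i'$ differs from $T$ with probability at most $2\sum\eta_i\le\alpha/2$. Thus $P(T'\ge t)\ge\alpha/2$. The $Y_i'$ are bounded, so Theorem 2.1 applies to them. With (10) and (3), it gives

$$t\le m_{\alpha/2}(T')\le\int m_{\alpha/2}(\langle S',u\rangle)\,d\sigma_L\le(1+320\,d\beta/\alpha)\,\rho(L).$$

Let $\eta\downarrow0$ in Lemma 4.1. □

One consequence is an affine invariant counterpart of the Kolmogorov–Rogozin inequality (Rogozin (1961)), in the form of an entropy power inequality for the scatter measures $\Delta(D^\gamma)$.

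**Corollary 4.1** *There is an absolute constant $c>0$ such that, for any independent $Y_i$ in $\mathbf R^d$ and $0<\gamma\le1/2$,*

$$\Delta\big(D^{c\gamma/d}(S)\big)^{2/d}\ge\frac\gamma4\sum_{i=1}^n\Delta\big(D^\gamma(Y_i)\big)^{2/d}.$$

PROOF. Let $\xi_i$ take each of the values $\pm\rho_\gamma(Y_i)$ with probability $\gamma$, and $0$ otherwise. Then (A) holds. With $R^2=\sum\rho_\gamma(Y_i)^2$, we have $ET^2=2\gamma R^2$ and $ET^4\le8\gamma R^4$. The Paley–Zygmund inequality and symmetry give $P(T\ge\sqrt\gamma R)\ge\gamma/16$. Apply Theorem 4.1 with $\alpha=\gamma/16$ and $\beta=\alpha/(640d)$. □

A fixed loss in volume radius is an exponentially large loss in volume. For symmetric summands this can be avoided at the same level $\beta\asymp\alpha/d$. We use the dilation inequality of Lovász and Simonovits (1993) (see also Fradelizi (2009)): if $\mu$ is a log-concave probability measure and $L=-L$ is a convex body, then

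$$1-\mu(sL)\le(1-\mu(L))^{(s+1)/2},\qquad s\ge1. \tag{11}$$

**Lemma 4.4** *Let $L=-L$ be a convex body and $K$ a nonempty compact convex set, and put*

$$\delta=\int\min\{(h_K/h_L-1)_+,\,1\}\,d\nu_L.$$

*Then $\Delta(L)\ge(1-\tfrac52d\delta)\,\Delta(K)$.*

PROOF. Let $K^+=\mathrm{conv}(K\cup L)$ and $\theta=\Delta(L)/\Delta(K^+)$. The support function of $K^+\cap2L$ is at most $\min\{\max(h_K,h_L),2h_L\}$. So (3) gives $\Delta(K^+\cap2L)\le(1+\delta)^d\Delta(L)$. Now apply (11), with $s=2$, to the uniform distribution on $K^+$:

$$e^{d\delta}\ge\frac{1-(1-\theta)^{3/2}}{\theta}=1+\frac{1-\theta}{1+\sqrt{1-\theta}}\ge1+\frac{1-\theta}2.$$

As $\log(1+x/2)\ge2x/5$ on $[0,1]$, we get $\theta\ge1-\frac52d\delta$. □

The next two proofs share a coupling. Assume (A), with the $Y_i$ centrally symmetric about $0$. Let the signs $\varepsilon_i$ and the variables $U_i$, uniform on $(0,1/2)$, be independent. Put $U=(U_1,\dots,U_n)$ and

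$$\xi_i=\varepsilon_ir_i(U_i),\qquad a_i(u)=q_i(u,U_i),\qquad W_u=\sum\varepsilon_ia_i(u),\qquad K_i=D^{U_i}(Y_i).$$

Then $W_u$ is distributed as $\langle S,u\rangle$, and

$$0\in K_i,\qquad h_{K_i}\le a_i,\qquad\rho(K_i)\ge r_i(U_i). \tag{12}$$

Call an event $A$ determined by these variables *increasing* if its indicator is nondecreasing in each $\varepsilon_i$. The weights $w_i=E(\varepsilon_i\mathbf 1_A\mid U)$ are then nonnegative.

**Theorem 4.2** *Assume (A), with each $Y_i$ centrally symmetric. Then, for $0<\beta<\alpha\le1/2$,*

$$\Delta(D^\beta(S))\ge\Big(1-\frac{150\,d\beta}\alpha\Big)\,\omega_d\,\rho_\alpha(T)^d.$$

PROOF. Center the $Y_i$, and take $L=-L$ from Lemma 4.1. Let $t=\rho_\alpha(T)$ and $A=\{T\ge t\}$, an increasing event. Put

$$\pi=P(A\mid U),\qquad p(u)=P(W_u>h_L(u)\mid U).$$

We have $E\pi\ge\alpha$, and $E\int p\,d\nu_L\le\beta$ by (8). So we can fix a value of $U$ for which

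$$\pi>0\qquad\text{and}\qquad\int p\,d\nu_L\le\beta\pi/\alpha.$$

From here on only the signs are random.

Consider the Minkowski combination $K=\sum(w_i/\pi)K_i$. By the Brunn–Minkowski inequality and (12),

$$\rho(K)\ge\sum w_ir_i(U_i)/\pi=E(T\mid A)\ge t,\qquad h_K(u)\le E(W_u\mid A).$$

Fix $u$ and write $h=h_L(u)$. Suppose first that $p(u)\le1/60$. Then every $a_i(u)\le h$, for otherwise $p(u)\ge1/4$. Also $P(|W_u|>h)\le1/30$. Lemma 4.2, with $b=h$, yields

$$h_K(u)\le h+E(W_u-h)_+/\pi\le h\,(1+5p(u)/\pi).$$

If instead $p(u)>1/60$, then $60p(u)/\pi>1$. In both cases the integrand in Lemma 4.4 is at most $60p(u)/\pi$, so $\delta\le60\beta/\alpha$. That lemma, followed by $\eta\downarrow0$, completes the proof. □

Finally, for symmetric summands there are bounds that do not involve the dimension.

**Theorem 4.3** *Assume (A), with each $Y_i$ centrally symmetric, and let $0<\beta<\alpha\le1/2$. Then*

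(i) $\rho_\beta(S)\ge(1-60\,n\beta/\alpha)\,\rho_\alpha(T)$;

(ii) *if the $\xi_i$ have log-concave densities,* $\rho_\beta(S)\ge\big(1-13\sqrt{\beta/\alpha}\,\big)\rho_\alpha(T)$.

PROOF. We may assume that $n\ge2$ and that the factor in question is positive, so that $\beta<1/120$. Take $L$ and $t$ as in the preceding proof. Put

$$I_i=\mathbf 1\{U_i>3\beta\},\qquad T'=\sum I_i\xi_i,\qquad W_u'=\sum I_i\varepsilon_ia_i(u).$$

Fix $u$ satisfying (8), and write $h=h_L(u)$. Given $U$, any subsum of $W_u$ is independent of the remaining terms, whose sum is symmetric. Hence $P(W_u'>h)\le2\beta$ and $P(\langle Y_i,u\rangle>h)\le2\beta$. The latter implies $I_ia_i(u)\le h$. Lemma 4.2, with $b=h$, gives $E(W_u'-h)_+\le10\beta h$.

By (3) and (12), $r_i(U_i)\le\int a_i\,d\sigma_L$. So, for every increasing event $A$,

$$E(T'\mathbf 1_A)=\sum E\big(I_iw_ir_i(U_i)\big)\le\int E(W_u'\mathbf 1_A)\,d\sigma_L\le(P(A)+10\beta)\,\rho(L). \tag{13}$$

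(i) Take $A=\{T\ge t,\ \min U_i>3\beta\}$. Then $P(A)\ge\alpha-6n\beta\ge0.9\alpha$, and $T'\ge t$ on $A$. Thus (13) gives $t\le(1+12\beta/\alpha)\rho(L)$, which suffices.

(ii) Take $A=\{T\ge t\}$, so that $P(A)=\alpha$, and put $\kappa=\sqrt{\beta/\alpha}$. We claim that, for each $i$,

$$E\big((1-I_i)\xi_i\mathbf 1_A\big)\le12\kappa\,E(\xi_i\mathbf 1_A). \tag{14}$$

Summing over $i$ gives $E(T'\mathbf 1_A)\ge(1-12\kappa)\alpha t$. Then (13) yields $\rho(L)\ge(1-12\kappa)t/(1+10\kappa^2)\ge(1-13\kappa)t$, as required.

To prove (14), let $f$ be the density of $\xi_i$, let $\bar F$ be the tail function of $T-\xi_i$, and let $x_0=r_i(3\beta)$. With $J(x)=\bar F(t-x)-\bar F(t+x)$, the two expectations in (14) are

$$\int_{x_0}^\infty xf(x)J(x)\,dx\qquad\text{and}\qquad\int_0^\infty xf(x)J(x)\,dx.$$

Since $T-\xi_i$ is symmetric and unimodal and $t\ge0$, we have $J_0\le J\le2J_0$, where $J_0(x)=\bar F(t-x)-\bar F(t)$.

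Write $J_0(x)=\bar F(t-x)j(x)$. If $\bar F(t)>0$, log-concavity of $\bar F$ makes $j(x)=1-\bar F(t)/\bar F(t-x)$ concave, with $j(0)=0$. If $\bar F(t)=0$, take $j\equiv1$. Either way, $j(x)/x$ is nonincreasing.

Let $\zeta$ have density proportional to $f(x)\bar F(t-x)$ on $(0,\infty)$. This function is log-concave, and its integral is $P(A,\ \xi_i>0)\ge\alpha/2$. Hence $P(\zeta>x_0)\le6\kappa^2$. A positive variable with a log-concave density satisfies $E\zeta^4\le6(E\zeta^2)^2$ (Barlow, Marshall, and Proschan (1963)). The ratio of the two integrals is therefore at most

$$2\,\frac{E(\zeta j(\zeta)\mathbf 1\{\zeta>x_0\})}{E(\zeta j(\zeta))}\le2\,\frac{E(\zeta^2\mathbf 1\{\zeta>x_0\})}{E\zeta^2}\le2\sqrt{6P(\zeta>x_0)}\le12\kappa.$$

Here the first step uses the monotonicity of $j(x)/x$, and the second the Cauchy–Schwarz inequality. □

**Remarks 4.1** (1) Let $n,d\ge2$ and $\alpha\le1/4$. For centrally symmetric summands, Theorems 4.2 and 4.3(i) show that $\beta=c\alpha/\min(n,d)$, with $c>0$ a small absolute constant, always guarantees $\rho_\beta(S)\ge\frac12\rho_\alpha(T)$. By Example 3.1, no $\beta>1.4\,\alpha/\min(n,d)$ guarantees any positive fraction. The order of the level change is thus determined in both $n$ and $d$. We have not tried to optimize the constants.

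(2) By Example 3.3, symmetry cannot be dropped from Theorem 4.3(i). We do not know whether it can be dropped from Theorem 4.2. That is, does the bound of Theorem 4.1 hold for arbitrary summands, with another absolute constant, when volume radius is replaced by volume? □
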